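# BOUNDING THE INDEPENDENT-TO-JOINT OBJECTIVE GAP VIA POLICY INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the agents of a general-sum Markov game update simultaneously, their individual surrogate objectives need not add up to the joint one. Anonymous (2026) bound the discrepancy by a coupling term plus a residual. Their proof expands the joint policy over all subsets of agents and estimates interactions of every order. We give a proof without this expansion. Along the segment from the old policies to the new ones, the signed gap is a polynomial in one variable, and the theorem is Taylor's formula for that polynomial. Because every point of the segment is a policy, the second derivative is bounded in one line. The proof uses the original hypotheses and yields a stronger conclusion: only the quadratic term of the residual is needed. A separate refinement gives the optimal order of that term in the number of agents.

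## 1 INTRODUCTION

Independent learning lets each agent improve its policy as if the others stood still. Since all agents move at once, trust region analyses must account for the difference between what the agents optimize separately and what they achieve together (Sun et al., 2022; Su & Lu, 2024).

The main theorem of Anonymous (2026, Theorem 3.1) bounds this difference through a state-dependent coupling coefficient, and motivates their algorithm CARPO. Its five-step proof multiplies out a product of $N$ perturbed policies, isolates the linear terms, and then bounds and counts the monomials of each degree from $2$ to $N$. For a fixed update size, the resulting residual is exponential in $N$.

The product does not have to be multiplied out. We move every agent a fraction $t$ of the way to its new policy and differentiate twice in $t$. Each term of the second derivative involves the policy shifts of two agents. **The other $N-2$ agents still play probability distributions, so they contribute a factor of one.** Interactions of three or more shifts never have to be estimated.

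This note makes two contributions:

1. We prove the theorem at full strength from two derivatives of one polynomial, and obtain a smaller residual (Theorem 3.1). The whole proof is in Appendix A. Its only tools are the Cauchy–Schwarz inequality and Taylor's formula.

2. As a supplement, we show that the same polynomial gives a residual of order $N^2\epsilon^2$ for updates of size $\epsilon$, and that this order is optimal (Proposition 3.2).

## 2 PRELIMINARIES

### 2.1 GENERAL-SUM MARKOV GAMES

We keep the setting of Anonymous (2026). Agents $1,\dots,N$ play a Markov game with discount $\gamma\in[0,1)$ and rewards $|r_j(s,\boldsymbol a)|\le R_{\max}$. The joint policies $\boldsymbol\pi_{\rm old}$ and $\boldsymbol\pi_{\rm new}$ are products of individual policies, so actions are independent given the state.

Write $Q^j$, $V^j$ and $A^j=Q^j-V^j$ for the action-value, value and advantage of agent $j$ under $\boldsymbol\pi_{\rm old}$. Both $|Q^j|$ and $|V^j|$ are at most $R_{\max}/(1-\gamma)$, so

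$$|A^j|\le B\triangleq\frac{2R_{\max}}{1-\gamma}.$$

Throughout, $\mathbb E_s$ averages over the normalized discounted state distribution of $\boldsymbol\pi_{\rm old}$.

### 2.2 SURROGATE OBJECTIVES

**The Joint and Independent Surrogates.** In the joint surrogate all agents update. In the independent surrogate of agent $j$, only $j$ does:

$$\mathcal L_{\rm joint}=\sum_j\mathbb E_s\,\mathbb E_{\boldsymbol a\sim\boldsymbol\pi_{\rm new}}\big[A^j(s,\boldsymbol a)\big],\qquad \mathcal L^j_{\rm ind}=\mathbb E_s\,\mathbb E_{a_j\sim\pi^j_{\rm new},\,\boldsymbol a_{-j}\sim\boldsymbol\pi^{-j}_{\rm old}}\big[A^j(s,\boldsymbol a)\big].$$

**The Objective Gap.** The quantity to be bounded is

$$\Delta\mathcal L=\Big|\mathcal L_{\rm joint}-\sum_j\mathcal L^j_{\rm ind}\Big|.$$

**The Update Size.** When $\pi^i_{\rm new}\ll\pi^i_{\rm old}$ for all $i$, set

$$\chi_i^2(s)=\mathbb E_{a_i\sim\pi^i_{\rm old}}\left[\left(\frac{\pi^i_{\rm new}(a_i|s)}{\pi^i_{\rm old}(a_i|s)}-1\right)^2\right],\qquad \epsilon_\pi=\max_i\sup_s\sqrt{\chi_i^2(s)}.$$

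For general action spaces, the ratio denotes the Radon–Nikodym derivative.

## 3 THE OBJECTIVE GAP UNDER POLICY INTERPOLATION

### 3.1 THE COUPLING-DEPENDENT BOUND

The leading term of the bound measures how strongly one agent's action moves the advantages of the others.

**Definition 3.1** (Coupling Coefficient; Anonymous, 2026)**.** For $i\ne j$, let $\bar A^{(j,i)}(s,a_j,a_i)$ be the average of $A^j(s,\boldsymbol a)$ over all actions except $a_j$ and $a_i$, drawn from the old policies. Then

$$\mathcal C_i(s)\triangleq\sum_{j\ne i}\mathbb E_{a_j\sim\pi^j_{\rm old}}\left[\sqrt{\operatorname{Var}_{a_i\sim\pi^i_{\rm old}}\big(\bar A^{(j,i)}(s,a_j,a_i)\big)}\right].$$

**Theorem 3.1** (Objective Gap Bound)**.** *Suppose that $\pi^i_{\rm new}\ll\pi^i_{\rm old}$ for all $i$ and that $\epsilon_\pi<\infty$. Then*

$$\Delta\mathcal L\le\sum_i\mathbb E_s\Big[\mathcal C_i(s)\sqrt{\chi_i^2(s)}\Big]+NB\binom N2\epsilon_\pi^2. \tag{1}$$

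*In particular, the bound holds with the last term replaced by*

$$R_N(\epsilon_\pi)=\frac{2NR_{\max}}{1-\gamma}\sum_{k=2}^N\binom Nk\epsilon_\pi^k,$$

*which is Theorem 3.1 of Anonymous (2026).*

*Proof Sketch.* At a fixed state, let $g(t)$ be the signed gap when each agent moves to $(1-t)\pi^i_{\rm old}+t\pi^i_{\rm new}$, so that $g(0)=0$. The derivative $g'(0)$ is a sum of covariances, which Cauchy–Schwarz bounds by the coupling term. On $[0,1]$, $\frac12g''$ is a sum of $N\binom N2$ terms, each of size at most $B\epsilon_\pi^2$. Taylor's formula gives (1). Appendix A writes this out in full. □

### 3.2 OPTIMAL SCALING OF THE RESIDUAL

The proof above bounds the terms of $g''$ one at a time. Using the orthogonality between them saves a further factor of order $N$. This refinement is not needed for Theorem 3.1, and is proved in Appendix B.

**Proposition 3.2** (Residual of Optimal Order)**.** *Under the same hypotheses,*

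$$\Delta\mathcal L\le\sum_i\mathbb E_s\Big[\mathcal C_i(s)\sqrt{\chi_i^2(s)}\Big]+NB\binom N2^{1/2}\epsilon_\pi^2. \tag{2}$$

*Conversely, for every $N\ge4$ there are a game and an old policy with all $\mathcal C_i=0$, and a family of updates, such that*

$$\lim_{\epsilon_\pi\to0}\frac{\Delta\mathcal L}{\epsilon_\pi^2}\ge\frac{N(N-2)R_{\max}}{e}.$$

**Remark (Dependence on the Population).** For fixed $\gamma$ and $R_{\max}>0$, the best coefficient of $\epsilon_\pi^2$ therefore has order $N^2$. A residual that stays bounded per agent requires further structure, such as the interaction sparsity assumed in Appendix B of Anonymous (2026).

## 4 COMPARISON WITH THE EXPANSION PROOF

The only earlier proof of the theorem that we know is the original one. Table 1 shows what becomes of each of its parts.

Table 1: **Components of the two proofs.**

| Anonymous (2026), Appendix A | This note, Appendix A |
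|---|---|
| Multinomial expansion of the opponents' joint policy (Steps 1–2) | Replaced by differentiation of $g$ |
| Correction term that returns the evaluated agent to its old policy (Step 2) | Not needed, since all policies are old at $t=0$ |
| Centering, Cauchy–Schwarz and reindexing (Steps 3–4) | The same idea, written as a covariance bound |
| Expansion in likelihood ratios, an estimate for every subset of agents, and a sum over degrees (Step 5) | Replaced by one estimate for a pair of agents |

**Where the Higher-Order Terms Come From.** The original proof could be shortened by starting from its Step 5, but it would still estimate interactions of every order. The difference lies in where absolute values are taken. Let $x_l$ be the likelihood ratio of agent $l$ minus one. We keep each factor $1+tx_l$ intact and use $\mathbb E|1+tx_l|=1$. Expanding first amounts to using $\mathbb E|1+tx_l|\le1+t\epsilon_\pi$. Indeed, with that weaker estimate, the integral form of Taylor's remainder gives exactly

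$$NB\int_0^1(1-t)\,N(N-1)\,\epsilon_\pi^2\,(1+t\epsilon_\pi)^{N-2}\,dt=R_N(\epsilon_\pi).$$

All terms of $R_N$ with $k\ge3$ thus arise from discarding the nonnegativity of the policies.

## 5 RELATED WORK

**Bounds for Independent Learning.** Sun et al. (2022) and Su & Lu (2024) prove trust region bounds for simultaneous updates in cooperative games. The coupling coefficient, the theorem reproved here, and the centering and Cauchy–Schwarz argument for its linear term are due to Anonymous (2026). For sequential decisions, Liu & Xiong (2026) also expand a product of likelihood ratios to all orders and bound the tail by a binomial sum.

**Interpolation and Smoothness.** Our tools are standard. Mixing the old and new policies goes back at least to Kakade & Langford (2002). Controlling simultaneous updates through second derivatives is the usual smoothness argument for potential games (Leonardos et al., 2021). The closest instance is the Hessian bound for multilinear potentials of Anagnostides et al. (2022). Those bounds use Euclidean norms, with constants that depend on the numbers of actions. Ding et al. (2022) give a discrete counterpart, which splits a joint update into unilateral updates and pairwise cross terms. What we add is that the smoothness argument, applied to the gap itself in terms of likelihood ratios, proves the whole coupling bound.

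**Remainders with Better Dependence on $N$.** For natural policy gradient in potential games, Cen et al. (2022, Lemma 4.3) control the error of simultaneous updates by the symmetrized KL divergence, with a coefficient depending only on the range of the potential. Inequality (2) is a $\chi^2$ analogue. It also covers updates that drop an action, for which the symmetrized divergence is infinite. The orthogonality used to prove it is the classical one behind the decomposition of Hoeffding (1948).

## 6 CONCLUSION AND LIMITATION

The coupling-dependent bound is a first-order Taylor estimate along the segment between two policies. Seen this way, it needs no analysis of higher-order interactions, and its residual is polynomial in the number of agents.

**Limitation.** Like the original theorem, our results concern product policies and surrogate objectives under the old state distribution. A guarantee for the true return must also control the change in that distribution.

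## REFERENCES

Ioannis Anagnostides, Ioannis Panageas, Gabriele Farina, and Tuomas Sandholm. On last-iterate convergence beyond zero-sum games. *arXiv:2203.12056*, 2022.

Anonymous. Stabilizing independent learning in general-sum self-play via coupling-adaptive regularization. Submission to ICLR 2027, 2026.

Shicong Cen, Fan Chen, and Yuejie Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. *arXiv:2204.05466*, 2022.

Dongsheng Ding, Chen-Yu Wei, Kaiqing Zhang, and Mihailo R. Jovanović. Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. In *International Conference on Machine Learning*, 2022.

Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

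Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, pp. 267–274, 2002.

Stefanos Leonardos, Will Overman, Ioannis Panageas, and Georgios Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *arXiv:2106.01969*, 2021.

Kaixuan Liu and Guojun Xiong. Learning multi-agent orchestration: Higher-order interactions in policy improvement. *arXiv:2611.07495*, 2026.

Kefan Su and Zongqing Lu. A fully decentralized surrogate for multi-agent policy optimization. *Transactions on Machine Learning Research*, 2024.

Mingfei Sun, Sam Devlin, Jacob Beck, Katja Hofmann, and Shimon Whiteson. Trust region bounds for decentralized PPO under non-stationarity. *arXiv:2202.00082*, 2022.

## A PROOF OF THEOREM 3.1: OBJECTIVE GAP BOUND

*Proof.* Fix $s$, let $\mathbb E$ average over $\boldsymbol a\sim\boldsymbol\pi_{\rm old}(\cdot|s)$, and put $x_i=\pi^i_{\rm new}(a_i|s)/\pi^i_{\rm old}(a_i|s)-1$. The $x_i$ are independent and at least $-1$. They have mean $0$ and variance $\chi_i^2(s)$, so $\mathbb E|x_i|\le\epsilon_\pi$. Define

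$$g_s(t)=\sum_j\mathbb E\Big[A^j\Big(\prod_i(1+tx_i)-(1+tx_j)\Big)\Big].$$

Products of distinct $x_i$ are integrable by independence, so $g_s$ is a polynomial and can be differentiated under $\mathbb E$. We have $g_s(0)=0$ and, by change of measure, $\Delta\mathcal L=|\mathbb E_s\,g_s(1)|$.

**Step 1: The First Derivative.** Since $x_i$ has mean zero and depends only on $a_i$,

$$g_s'(0)=\sum_i\sum_{j\ne i}\mathbb E[A^jx_i]=\sum_i\sum_{j\ne i}\mathbb E_{a_j}\Big[\operatorname{Cov}_{a_i}\big(\bar A^{(j,i)},x_i\big)\Big].$$

Cauchy–Schwarz for each covariance gives $|g_s'(0)|\le\sum_i\mathcal C_i(s)\sqrt{\chi_i^2(s)}$.

**Step 2: The Second Derivative.** By the product rule,

$$\tfrac12g_s''(t)=\sum_j\sum_{i<k}\mathbb E\Big[A^jx_ix_k\prod_{l\ne i,k}(1+tx_l)\Big]. \tag{3}$$

For $t\in[0,1]$, each factor $1+tx_l$ is nonnegative with mean one. By independence, each of the $N\binom N2$ terms therefore has absolute value at most $B\,\mathbb E|x_i|\,\mathbb E|x_k|\le B\epsilon_\pi^2$.

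Taylor's formula gives $g_s(1)=g_s'(0)+\frac12g_s''(\xi)$ for some $\xi\in(0,1)$. Hence

$$|g_s(1)|\le\sum_i\mathcal C_i(s)\sqrt{\chi_i^2(s)}+NB\binom N2\epsilon_\pi^2.$$

Averaging over $s$ proves (1). The last term is the $k=2$ term of $R_N(\epsilon_\pi)$, whose other terms are nonnegative. □

## B PROOF OF PROPOSITION 3.2: RESIDUAL OF OPTIMAL ORDER

### B.1 Upper Bound

*Proof.* Keep the notation of Appendix A and fix $t\in[0,1)$. Let $\mathbb E_t$ average over the product policy with density $\prod_l(1+tx_l)$ relative to $\boldsymbol\pi_{\rm old}(\cdot|s)$. Since $1+tx_i\ge1-t>0$, we may put $y_i=x_i/(1+tx_i)$. Under $\mathbb E_t$ the $y_i$ are independent, with

$$\mathbb E_t\,y_i=\mathbb E\,x_i=0,\qquad \mathbb E_t\,y_i^2=\mathbb E\Big[\frac{x_i^2}{1+tx_i}\Big]\le\frac{\epsilon_\pi^2}{1-t}.$$

Let $Y=\sum_{i<k}y_iy_k$. Its summands are orthogonal, because the product of two different ones contains some $y_l$ exactly once. Thus

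$$\mathbb E_tY=0,\qquad \mathbb E_t|Y|\le\big(\mathbb E_tY^2\big)^{1/2}\le\binom N2^{1/2}\frac{\epsilon_\pi^2}{1-t}.$$

Equation (3) reads $g_s''(t)=2\sum_j\mathbb E_t[A^jY]$. As $\mathbb E_tY=0$, we may replace $A^j$ by $Q^j=A^j+V^j(s)$, which satisfies $|Q^j|\le B/2$. Therefore

$$|g_s(1)-g_s'(0)|=\Big|\int_0^1(1-t)\,g_s''(t)\,dt\Big|\le NB\binom N2^{1/2}\epsilon_\pi^2.$$

Adding the bound on $|g_s'(0)|$ from Appendix A and averaging over $s$ proves (2). □

### B.2 Lower Bound

*Proof.* Take a single state and actions $a_i\in\{-1,1\}$. Let the old policies be uniform and let $\pi^i_{\rm new}(a_i)=(1+\epsilon a_i)/2$ with $0<\epsilon\le1$, so that $\epsilon_\pi=\epsilon$. Put $m=N-1\ge3$, choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=2/m$, and set

$$r_j(\boldsymbol a)=R_{\max}\cos\Big(\theta\sum_{i\ne j}a_i\Big).$$

With one state, $A^j=r_j-\mathbb E\,r_j$. This function does not depend on $a_j$, so $\mathcal L^j_{\rm ind}=0$. It is also unchanged when all actions change sign. Hence $\bar A^{(j,i)}$ is an even function of $a_i\in\{-1,1\}$ alone, so it is constant and every $\mathcal C_i$ vanishes.

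Write $\mathrm i$ for the imaginary unit. Under the new policies, each $e^{\mathrm i\theta a_l}$ has mean $\cos\theta+\mathrm i\epsilon\sin\theta$. By independence,

$$\Delta\mathcal L=NR_{\max}\Big|\operatorname{Re}\big[(\cos\theta+\mathrm i\epsilon\sin\theta)^m\big]-\cos^m\theta\Big|.$$

Reading off the coefficient of $\epsilon^2$ and using $1+u\le e^u$, we obtain

$$\begin{aligned}\lim_{\epsilon\to0}\frac{\Delta\mathcal L}{\epsilon^2}&=NR_{\max}\binom m2\sin^2\theta\,\cos^{m-2}\theta\\&=N(N-2)R_{\max}\Big(1+\frac2{m-2}\Big)^{-(m-2)/2}\ \ge\ \frac{N(N-2)R_{\max}}e.\qquad\square\end{aligned}$$
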